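\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{Superexponentially many spurious local solutions in relaxation methods for pessimistic bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the local solutions of the Scholtes, Lin--Fukushima, Kadrani--Dussault--Benchakroun, Steffensen--Ulbrich and Kanzow--Schwartz relaxations of a pessimistic bilevel program. The upper-level objective is linear, and the lower level is a strongly convex quadratic program in $q$ nonnegative variables. The original problem then has at most $3^q$ interior strict local solutions. We show that each of the five relaxations can have $2^{\Omega(q^2)}$ strict local solutions for all small values of the relaxation parameter, all of which converge to the unique global \emph{maximizer} of the pessimistic objective. There are also $2^{\Omega(q^2)}$ local solutions on an open set of data in this class, with a limit that satisfies MPCC-LICQ and is not a local solution. Conversely, there are never more than $2^{O(q^2)}$ interior strict local solutions. For the Steffensen--Ulbrich scheme, this upper bound assumes a semialgebraic regularization function.
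\end{abstract}

\section{Introduction}

We are concerned with the pessimistic bilevel program
\begin{equation}\tag{P$_p$}\label{P}
\min_{x\in X}\ \psi_p(x):=\max_{y\in S(x)}F(x,y),\qquad
S(x):=\arg\min_y\{f(x,y)\mid g(x,y)\le 0\},
\end{equation}
where $X\subset\R^n$, all functions are smooth, and $g$ has $q$ components. For a convex lower level with a Slater point, $S(x)$ is described by the Karush--Kuhn--Tucker (KKT) conditions. A relaxation scheme $\cR$ replaces the complementarity between $-g_i(x,y)$ and its multiplier $u_i$ by membership in a planar set $C^t_\cR$, with $t>0$. This gives the problem
\begin{equation}\tag{KKT$^t_\cR$}\label{Pt}
\min_{x\in X}\ \psi^t_\cR(x):=\max_{y,u}\left\{F(x,y)\ \middle|\
\begin{array}{l}\nabla_yf(x,y)+\nabla_yg(x,y)^\top u=0,\\ (u_i,-g_i(x,y))\in C^t_\cR,\ \ i=1,\dots,q\end{array}\right\},
\end{equation}
which is solved repeatedly as $t\downarrow0$.

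This approach was proposed in \cite{BNZ} for the Scholtes (S) scheme. Benchouk, Jolaoso, Nachi and Zemkoho \cite{BJNZ} extended it to the schemes of Lin and Fukushima (LF), Kadrani, Dussault and Benchakroun (KDB), Steffensen and Ulbrich (SU), and Kanzow and Schwartz (KS). All five originate in mathematical programs with complementarity constraints (MPCCs); see \cite{HKS}. Under semicontinuity assumptions, \cite[Theorem 4.2]{BJNZ} shows that limits of local solutions of \eqref{Pt} are local solutions of \eqref{P}, provided that the radii of local optimality stay bounded away from zero. The same radius condition is used for a smoothing method in \cite{CZZZ}.

For MPCCs, the Scholtes scheme generically needs no such condition. Near a nondegenerate C-stationary point whose multipliers satisfy a further generic condition, it has a single trajectory of KKT points, of the same topological type as the limit \cite{SL}. In bilevel optimization, it is known that value functions can be very complicated \cite{BLPV} and that a penalty iteration can converge to a point that is not Clarke stationary \cite{YJY}. Possible drawbacks of approximating a discontinuous $\psi_p$ are discussed in \cite{SZ}. We know of no earlier bounds on the number of local solutions that the five relaxations create in a pessimistic problem.

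We determine the order of the exponent of this number for a linear $F$ and a strongly convex quadratic lower level with sign constraints. In this class $\psi_p$ is piecewise affine and has at most $3^q$ strict local minimizers in the interior of $X$. For each of the five schemes and all integers $k,d\ge1$, we prove the following.
\begin{itemize}
\item There is an instance with $n=2k$ and $q=7k+3d$ such that \eqref{Pt} has at least $(2^d-1)^k$ strict local solutions for all small $t$. They all converge to the unique global maximizer of $\psi_p$ (Theorem \ref{thm:max}).
\item With two more constraints and $n\le q$, at least as many local solutions exist on an open set of data in the class. Their common limit satisfies MPCC-LICQ and is not a local solution of \eqref{P} (Theorem \ref{thm:open}).
\item No instance in the class has more than $2^{O(nq)}$ interior strict local solutions, and there are none if $n>q$ (Theorem \ref{thm:upper}). Hence the worst case is $2^{\Theta(q^2)}$. For SU, the regularization function is assumed to be semialgebraic here.
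\end{itemize}
Thus the radius condition in \cite[Theorem 4.2]{BJNZ} cannot be replaced by a condition that is generic in this class. Under the same proviso for SU, only $2^{O(q)}$ of the solutions in Theorem \ref{thm:max} can satisfy the stationarity system analyzed in \cite[Theorems 4.3 and 4.4]{BJNZ}; see Corollary \ref{cor}. Our results are counting statements. We give no lower bound on the depth of the local minima or on the size of the open set.

Several ingredients have antecedents. Enforcing binary values by maximizing a convex function goes back to \cite{Rag}. Using a quantifier to apply one gadget to many variables is familiar from lower bounds for quantifier elimination \cite{DH}. Unions of congruent cubes with high complexity appear in \cite{BSTY}. Our upper bound uses $n+1$ copies of the inner variables, as do the bounds for projections in \cite{GVZ}.

Section \ref{sec:prelim} collects the basic tools. Section \ref{sec:schemes} puts the five schemes in a common form and gives two ways of enlarging an instance. The main results are in Section \ref{sec:main}. Two technical proofs are deferred to the appendices.

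\section{Preliminaries}\label{sec:prelim}

We locate local minimizers through a strict inequality, which survives approximation.

\begin{definition}
Let $\Phi:\R^n\to\R$ be continuous. A nonempty compact set $T$ is a \emph{trap} for $\Phi$ if $\min_T\Phi<\min_{\partial T}\Phi$. We say that $\Phi$ \emph{has $N$ traps} if there are $N$ traps with pairwise disjoint interiors.
\end{definition}

Each trap contains a local minimizer in its interior. Conversely, small balls around $N$ strict local minimizers form $N$ traps. Traps are preserved by invertible affine changes of variables, and by perturbations of $\Phi$ that are uniformly small on them.

\begin{lemma}\label{lem:tilt}
Let $\Phi$ have $N$ traps $T_1,\dots,T_N$. For almost every sufficiently small $v\in\R^n$, the function $\Phi(x)+v^\top x$ has a unique minimizer on each $T_j$. These are strict local minimizers with pairwise distinct values.
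\end{lemma}
\begin{proof}
The function $m_j(v):=\min_{x\in T_j}(\Phi(x)+v^\top x)$ is concave and Lipschitz, and every minimizer is a supergradient of it. So for almost every $v$, the minimizer is unique and equals $\nabla m_j(v)$. For small $v$ it lies in the interior of $T_j$, whence $\nabla(m_i-m_j)(v)\ne0$ for $i\ne j$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Therefore $m_i(v)\neq m_j(v)$ for almost every small $v$.
\end{proof}

The upper bounds use three standard facts.
\begin{itemize}
\item[(F1)] Let $V$ be Lipschitz and let $x$ be a local minimizer of $a^\top x+V(Bx+b)$. Then $0\in a+B^\top\partial V(Bx+b)$, where $\partial V(p)$ is the convex hull of all limits of gradients $\nabla V(p^\nu)$ with $p^\nu\to p$ \cite[Sections 2.3 and 2.5]{Clarke}.
\item[(F2)] Any two points in a connected component of a semialgebraic set are joined within it by a continuous semialgebraic path. Such a path is $C^1$ except at finitely many parameters \cite{BPRbook}.
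\item[(F3)] A subset of $\R^m$ defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $\Delta$ has at most $5^s(2\Delta)^m$ connected components \cite{BPR}.
\end{itemize}

\section{Relaxation schemes and the linear-quadratic framework}\label{sec:schemes}

Put $\rho:=\sqrt t$ for $\cR=\mathrm S$ and $\rho:=t$ otherwise. Each scheme has the form $C^t_\cR=\rho C$ with
\begin{equation}\label{band}
C=\{(u,y)\in\R^2\mid \ell(u-y)\le u+y\le h(u-y)\}.
\end{equation}
The functions $\ell\le h$ are listed below. They are obtained from the usual descriptions by the identities $4uy=(u+y)^2-(u-y)^2$ and $2\min\{u,y\}=u+y-|u-y|$.
\begin{center}
\begin{tabular}{llllccc}
\toprule
$\cR$ & usual description of $C$ & $\ell(s)$ & $h(s)$ & $\alpha$ & $s_1$ & $\beta$\\
\midrule
S & $u,y\ge0,\ uy\le1$ & $|s|$ & $\sqrt{s^2+4}$ & 2&0&1\\
LF & $uy\le 1\le(u+1)(y+1)$ & $\sqrt{s^2+4}-2$ & $\sqrt{s^2+4}$ &2&0&2\\
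KDB & $u,y\ge-1,\ (u-1)(y-1)\le0$ & $\bigl||s|-2\bigr|$ & $|s|+2$ &1&2&1\\
SU & $u,y\ge0,\ u+y\le\theta(u-y)$ & $|s|$ & $\theta(s)$ &2&0&1\\
KS & $u,y\ge0,\ \min\{u,y\}\le1$ & $|s|$ & $|s|+2$ &1&0&1\\
\bottomrule
\end{tabular}
\end{center}
As in \cite{HKS}, the regularization function $\theta$ is $C^2$, with $\theta''>0$ on $(-1,1)$ and $\theta(s)=|s|$ for $|s|\ge1$. In all five cases, $\ell$ and $h$ are $1$-Lipschitz and differ from $|\cdot|$ by bounded functions. With $\alpha,s_1,\beta$ from the table, there are $\kappa_+,\kappa_->0$ and $\tau_0\in\R$ such that, as $s\to0$,
\begin{equation}\label{expand}
h(s)=h(0)+\tau_0s+\kappa_+|s|^\alpha+o(|s|^\alpha),\qquad
\ell(s_1+s)=\kappa_-|s|^\beta+o(|s|^\beta).
\end{equation}

Throughout, we consider the instances
\begin{equation}\label{LQ}
X=[-1,1]^n,\quad F=a^\top x+c^\top y,\quad f=\tfrac12y^\top My+(Bx+b)^\top y,\quad g=-y,
\end{equation}
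where $M\in\R^{q\times q}$ is symmetric and positive definite. We call $(M,B,b,a,c)$ the \emph{data}. The KKT equation is $u=My+p$ with $p=Bx+b$, and we call $p_i$ the \emph{input} of index $i$. Define
\[
D_M(p):=\{y\mid ((My+p)_i,y_i)\in C\ \text{ for all } i\},\qquad V^M_c(p):=\max_{y\in D_M(p)}c^\top y .
\]
Then
\begin{equation}\label{scale}
\psi^t_\cR(x)=a^\top x+\rho\,V^M_c\bigl((Bx+b)/\rho\bigr).
\end{equation}

\begin{lemma}\label{lem:select}
For $\sigma\in[0,1]^q$, put $r_{\sigma_i}:=(1-\sigma_i)\ell+\sigma_ih$. The system
\[
u=My+p,\qquad u_i+y_i=r_{\sigma_i}(u_i-y_i),\quad i=1,\dots,q,
\]
has a unique solution. Its $y$-part $y^\sigma(p)$ is continuous in $(\sigma,p,M)$ and Lipschitz in $p$, uniformly in $\sigma$. Moreover, $D_M(p)=\{y^\sigma(p)\mid\sigma\in[0,1]^q\}$. In particular, $V_c^M(p)$ is continuous in $(M,c,p)$ and Lipschitz in $p$.
\end{lemma}
\begin{proof}
In terms of $s=u-y$, the system reads $s=(I+M)^{-1}\bigl((M-I)r_\sigma(s)+2p\bigr)$, with $r_\sigma$ acting componentwise. The right-hand side is a contraction in $s$, since $\|(I+M)^{-1}(M-I)\|_2<1$. This gives existence, uniqueness and the stated dependence on the parameters. The formula for $D_M(p)$ follows from \eqref{band}.
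\end{proof}

The same contraction with $|\cdot|$ in place of $r_\sigma$ gives the exact lower-level solution, which therefore stays at a bounded distance from $y^\sigma(p)$. Hence $\psi_p$ is Lipschitz and $|\psi^t_\cR-\psi_p|=O(\rho)$ uniformly in $x$. So the semicontinuity assumptions of \cite[Theorem 4.2]{BJNZ} hold for every instance \eqref{LQ}.

The points $x$ at which the exact solution has a given sign vector of $u-y$ form a convex set, on which $\psi_p$ is affine. Such a set contains at most one strict local minimizer. Thus \eqref{P} has at most $3^q$ strict local solutions in the interior of $X$.

Our constructions start from uncoupled indices, with $M=I$, which we call \emph{drivers}. The variable $y_j$ of a driver with input $\xi$ ranges over the interval with endpoints
\[
y^-(\xi):=\tfrac12(\ell(\xi)-\xi),\qquad y^+(\xi):=\tfrac12(h(\xi)-\xi).
\]
Further indices are attached with a weak coupling. The next result shows that each of them adds a convex or a concave term to the inner objective.

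\begin{proposition}\label{prop:attach}
Let $M$ be positive definite, and let $W$ be a matrix with rows $W_i$, indexed by a disjoint union $I_+\cup I_-$. For small $\varepsilon>0$, let
\[
M_\varepsilon:=\begin{pmatrix}M&\varepsilon W^\top\\ \varepsilon W&I\end{pmatrix}.
\]
Give the old indices the input $p$. Give a new index $i$ the input $\varepsilon\delta_i$ if $i\in I_+$, and $s_1+\varepsilon\delta_i$ if $i\in I_-$. Denote its variables by $(u'_i,y'_i)$, and put
\[
P_i:=\frac{u'_i+y'_i-h(0)-\tau_0(u'_i-y'_i)}{\kappa_+\varepsilon^\alpha},\qquad Q_i:=\frac{u'_i+y'_i}{\kappa_-\varepsilon^\beta}.
\]
For any $c$ and any weights $\omega_i\ge0$, the maximum of $c^\top y+\sum_{I_+}\omega_iP_i-\sum_{I_-}\omega_iQ_i$ over $D_{M_\varepsilon}$ converges as $\varepsilon\downarrow0$, uniformly on compact sets of $(p,\delta)$, to
\[
\max_{y\in D_M(p)}\Bigl\{c^\top y+\sum_{i\in I_+}\omega_i|\delta_i+W_iy|^\alpha-\sum_{i\in I_-}\omega_i|\delta_i+W_iy|^\beta\Bigr\}.
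\]
\end{proposition}
\begin{proof}
Let $(y,y')$ be the solution belonging to $(\sigma,\sigma')$ in Lemma \ref{lem:select}. It is bounded uniformly for small $\varepsilon$ and bounded $(p,\delta)$. Hence
\[
y=y^\sigma(p+\varepsilon W^\top y')=y^\sigma(p)+O(\varepsilon).
\]
For $i\in I_+$ we have $u'_i-y'_i=\varepsilon(\delta_i+W_iy)$. By \eqref{expand}, $P_i\le|\delta_i+W_iy^\sigma(p)|^\alpha+o(1)$, with equality if $\sigma'_i=1$. For $i\in I_-$ we have $u'_i-y'_i=s_1+\varepsilon(\delta_i+W_iy)$. So $Q_i\ge|\delta_i+W_iy^\sigma(p)|^\beta+o(1)$, with equality if $\sigma'_i=0$. All error terms are uniform. Maximizing over $(\sigma,\sigma')$ proves the claim.
\end{proof}

We call the indices in $I_+$ \emph{convex} and those in $I_-$ \emph{concave}. For fixed $\varepsilon$, the quantities $P_i$ and $Q_i$ are affine in $(y,y')$ and the inputs. So the maximum over $D_{M_\varepsilon}$ is a function $V^{M_\varepsilon}_{\hat c}$ of the inputs plus an affine function of them.

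The second operation imitates a sum of two independent inner maximizations by a single one. It is proved in Appendix \ref{app:sum}.

\begin{proposition}\label{prop:sum}
Suppose that $G(p):=a^\top p+V^M_{c^1}(p)+V^M_{c^2}(p)$ has $N$ traps as a function of some of the inputs, the others being fixed. By adding one driver and attaching one convex index, one obtains a positive definite matrix $\hat M$ of order $q+2$ and vectors $\hat c$ and $\hat a=(a,\hat a_{q+1},\hat a_{q+2})$ such that $\hat a^\top\hat p+V^{\hat M}_{\hat c}(\hat p)$ has $N$ traps. Its variables are the previously varying inputs and the two new inputs, except that for KDB the input of the new driver is fixed at $3$.
\end{proposition}

\begin{remark}\label{rem:transfer}
We explain once how these constructions give instances \eqref{LQ}. Suppose that $\Psi(x)=a^\top x+V^M_c(p)$ has $N$ traps, where $x=p_J$ collects the varying inputs. Suppose also that every other input is $0$, except that KDB drivers have input $3$. Let $B$ be the embedding of $\R^J$ into $\R^q$. Put $b_j:=1$ for KDB drivers and $b_j:=0$ otherwise. We claim that
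\begin{equation}\label{transfer}
\psi^t_\cR(\rho x)=\rho\,\Psi(x)\qquad\text{for all $x$ in the traps and all small $t>0$.}
\end{equation}
For $\cR\ne\mathrm{KDB}$ this is \eqref{scale}.

For KDB, an uncoupled driver has $u_j-y_j=3$, and each attachment changes this value by $O(\varepsilon)$ on compact sets. We always take $\varepsilon$ so small that $u_j-y_j>2$ for every driver, at all feasible points over the traps. This property persists under small changes of $M$. For $s\ge2$ we have $r_{\sigma_j}(s)=s+4\sigma_j-2$. So increasing the input of a driver changes only $u_j$ and leaves every $y^\sigma$ unchanged. In particular, the input $3$ may be replaced by $1/\rho$, and \eqref{transfer} follows from \eqref{scale}.
\end{remark}

\section{Number and limits of local solutions}\label{sec:main}

Fix $k,d\ge1$, and put $R:=2^d$ and $N:=(R-1)^k$. We begin with a union of cubes that has $N$ holes and is described by only $k+d$ binary variables.

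For $v\in\{0,1\}^k$, set $v_{k+1}:=1-v_1$ and $\chi_i:=v_i-v_{i+1}$ for $i=1,\dots,k$. For $e\in\{0,1\}^d$, set $L:=\sum_j2^{j-1}e_j$. Let $E\subset(\R^2)^k$ be the set of all points whose $i$th pair of coordinates is
\begin{equation}\label{cubes}
\bigl(L+R(\chi_i+2z_i-1),\ \ L+R(-\chi_i+2z'_i-1)\bigr),\qquad i=1,\dots,k,
\end{equation}
for some such $v,e$ and some $z,z'\in[0,1]^k$.

\begin{lemma}\label{lem:holes}
For $j\in\{0,\dots,R-2\}^k$, let $T_j:=\prod_{i=1}^k[j_i,j_i+1]^2$. Then $\partial T_j\subset E$, and the center of $T_j$ is not in $E$.
\end{lemma}
\begin{proof}
As $z_i,z_i'$ vary, the pair \eqref{cubes} fills the square
\[
[L,L+2R]\times[L-2R,L],\qquad [L-2R,L]\times[L,L+2R],\qquad\text{or}\qquad [L-R,L+R]^2,
\]
according as $\chi_i=1$, $-1$ or $0$. Consider a pair of numbers in $[0,R-1]$. It always lies in the third square. It lies in one of the first two exactly when $L$ lies weakly between its entries.

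Since $\sum_i\chi_i=2v_1-1\ne0$, some $\chi_i$ is nonzero. At the center of $T_j$, both entries of the $i$th pair equal $j_i+\frac12$, so no integer lies between them. Hence the center is not in $E$.

At a point of $\partial T_j$, some pair $i$ has an integer entry, which we take as $L$. If $v$ consists of $i$ ones followed by zeros, then $\chi$ is the $i$th unit vector. The complementary $v$ gives its negative. One of these two choices covers the point.
\end{proof}

\begin{theorem}\label{thm:max}
Let $\cR\in\{\mathrm{S,LF,KDB,SU,KS}\}$, $k,d\ge1$ and $\eta\in(0,1)$. There is an instance \eqref{LQ} with $n=2k$, $q=7k+3d$ and $\|M-I\|_2<\eta$ that has the following properties.
\begin{itemize}
\item[(a)] $\psi_p(x)=-\|x\|_1+\tilde a^\top x$ with $\|\tilde a\|_\infty<\eta$. Thus $\psi_p$ is concave, has no local minimizer in the interior of $X$, and has the unique maximizer $0$.
\item[(b)] There are $N=(2^d-1)^k$ points $x^j$ such that, for all small $t>0$, the points $\rho x^j$ are strict local solutions of \eqref{Pt} with pairwise distinct values.
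\end{itemize}
\end{theorem}
\begin{proof}
Take $4k+2d$ drivers, with inputs $\xi_j$. Their reference input is $\xi^\circ:=3$ for KDB and $\xi^\circ:=0$ otherwise. We also write $\xi^\circ$ for the constant vector. In each case $y^-(\xi^\circ)<y^+(\xi^\circ)$, so we can use the normalized variables
\[
w_j:=\frac{y_j-y^-(\xi^\circ)}{y^+(\xi^\circ)-y^-(\xi^\circ)}.
\]
They range over a box $\Omega(\xi)$, and $\Omega(\xi^\circ)$ is the unit cube.

Assign a pair of drivers $(w_i,\bar w_i)$ to each of the $k+d$ binary variables in \eqref{cubes}, and one driver to each $z_i$ and each $z_i'$. Every coordinate in \eqref{cubes} is affine in $(v,e,z,z')$. In it, replace a binary variable by $1-\bar w_i$ if its coefficient is negative, and by $w_i$ otherwise. Replace $z_i$ and $z_i'$ by their drivers. This gives an affine map $\Pi$ with nonnegative linear part, and
\begin{equation}\label{image}
E=\bigl\{\Pi(w)\ \big|\ w\in\Omega(\xi^\circ),\ |w_i-\bar w_i|=1\text{ for all pairs}\bigr\}.
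\end{equation}

Now apply Proposition \ref{prop:attach} with $c=0$ and unit weights. Attach one convex index for each pair, with $W_iy=w_i-\bar w_i$. Attach one concave index for each coordinate of $\Pi$, and parametrize its offset by $\zeta_i$ so that $\delta_i+W_iy=\Pi_i(w)-\zeta_i$. There are now $7k+3d$ indices. From here on, $\delta$ denotes only the offsets of the convex indices. Up to a constant, the limit function is
\begin{equation}\label{Phi}
\Phi(\xi,\delta,\zeta):=\max_{w\in\Omega(\xi)}\Bigl\{\sum_{i=1}^{k+d}\bigl(|\delta_i+w_i-\bar w_i|^\alpha-1\bigr)-\sum_{i=1}^{2k}|\Pi_i(w)-\zeta_i|^\beta\Bigr\}.
\end{equation}
For $(\xi,\delta)=(\xi^\circ,0)$, every term in the braces is nonpositive. By \eqref{image}, $\Phi(\xi^\circ,0,\zeta)$ is zero for $\zeta\in E$ and negative otherwise. By Lemma \ref{lem:holes}, the cubes $T_j$ are $N$ traps for $\Phi(\xi^\circ,0,\cdot)$.

Fix $\varepsilon$ so small that these traps persist and $\|M_\varepsilon-I\|_2<\eta$. Let $x$ be the vector of inputs of the concave indices, and form the instance of Remark \ref{rem:transfer}. After dropping a constant and multiplying by $\kappa_-\varepsilon^\beta$, its objective is
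\[
F=-\sum_{i\in I_-}(u'_i+y'_i)+\frac{\kappa_-\varepsilon^\beta}{\kappa_+\varepsilon^\alpha}\sum_{i\in I_+}\bigl(u'_i+y'_i-\tau_0(u'_i-y'_i)\bigr),
\]
where $u'$ is expressed linearly through $x$ and the lower-level variables.

We next compute the exact lower-level solution. Set $y_j=0$ for all drivers and $u_i'=y'_i=0$ for $i\in I_+$. Set $u'_i=\max\{x_i,0\}$ and $y'_i=\max\{-x_i,0\}$ for $i\in I_-$. The multipliers of the drivers are then $b_j+\varepsilon(W^\top y')_j$. They are nonnegative because $W_i\ge0$ for $i\in I_-$. So this point satisfies the exact KKT conditions, and $\psi_p(x)=-\|x\|_1$.

Finally, add to $F$ a small term $\tilde a^\top x$ chosen by Lemma \ref{lem:tilt}. This gives (a), and \eqref{transfer} gives (b).
\end{proof}

In this instance, more than $n$ constraints are biactive at the limit, that is, they have $u_i=y_i=0$. A perturbation of $b$ removes this degeneracy. The next theorem shows that the number of local solutions does not depend on it. Recall that MPCC-LICQ holds at a point of the exact KKT system if the gradients in $(x,y,u)$ of the equations $u=My+Bx+b$ and of the vanishing components of $y$ and $u$ are linearly independent.

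\begin{theorem}\label{thm:open}
Let $\cR\in\{\mathrm{S,LF,KDB,SU,KS}\}$, $k,d\ge1$ and $q=7k+3d+2$. Let $n=3k+d+1$ for KDB and $n=q$ otherwise. There is a nonempty open set $\mathcal O$ of data for \eqref{LQ} such that every instance in $\mathcal O$ has a point $\bar x$ in the interior of $X$ with the following properties.
\begin{itemize}
\item[(a)] MPCC-LICQ holds at $\bar x$, and $\psi_p$ has a negative directional derivative at $\bar x$.
\item[(b)] There are $N=(2^d-1)^k$ distinct points $x^j$ such that $\bar x+\rho x^j$ is a local solution of \eqref{Pt} for all small $t>0$.
\end{itemize}
For fixed $(M,B,b,c)$ and almost every $a$ with data in $\mathcal O$, these local solutions can be chosen strict and with pairwise distinct values.
\end{theorem}
\begin{proof}
We use the drivers and attachments of the previous proof, but now let $\xi$ and $\delta$ vary as well. For KDB, $\xi$ stays fixed at $\xi^\circ$. A second inner objective will hold $(\xi,\delta)$ near $(\xi^\circ,0)$.

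\emph{Step 1: the second objective.} Put $\tau_1:=0$ for KDB and $\tau_1:=(\tau_0-1)/(h(0)-\ell(0))$ otherwise. Define
\[
\Gamma(\xi,\delta):=\max_{w\in\Omega(\xi)}\Bigl\{5\sum_jw_j+\sum_{i=1}^{k+d}|\delta_i+w_i-\bar w_i|^\alpha\Bigr\}-5\tau_1\sum_j\xi_j ,
\]
where $j$ runs over all drivers. Near $(\xi^\circ,0)$ we have $|\delta_i+w_i-\bar w_i|\le2$, and $|\cdot|^\alpha$ is $4$-Lipschitz on $[-2,2]$. Each driver belongs to at most one pair. So the maximum is attained when each $w_j$ equals its upper bound $w^+(\xi_j)$. For $\cR\neq\mathrm{KDB}$, the function
\[
w^+(s)-\tau_1s=\frac{h(s)-\tau_0s-\ell(0)}{h(0)-\ell(0)}
\]
has a strict local minimum at $s=0$, by \eqref{expand}. The remaining terms of $\Gamma$ are nonnegative, and they equal $\sum_i|\delta_i|^\alpha$ when $\xi=\xi^\circ$. Hence, for all five schemes, $\Gamma$ has a strict local minimum at $(\xi^\circ,0)$.

\emph{Step 2: traps in all variables.} Choose a closed ball $U$ around $(\xi^\circ,0)$ on which this point is the only minimizer of $\Gamma$. Make it so small that, for each $j$, the minimum of $\Phi$ on $U\times\partial T_j$ exceeds the value of $\Phi(\xi^\circ,0,\cdot)$ at the center of $T_j$. On $\partial U$, the function $\Gamma$ exceeds $\Gamma(\xi^\circ,0)$ by a positive constant. So for large $K$, the sets $U\times T_j$ are $N$ traps for $K\Gamma+\Phi$.

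Up to affine terms, both $K\Gamma$ and $\Phi$ are limits in Proposition \ref{prop:attach} for the same matrices $M_\varepsilon$. In $K\Gamma$, the concave indices have weight zero. For small $\varepsilon$ we thus obtain a function $a^\top p+V^{M_\varepsilon}_{c^1}(p)+V^{M_\varepsilon}_{c^2}(p)$ with $N$ traps. The input of a concave index $i$ enters $a^\top p$ only through $-Q_i$, so
\begin{equation}\label{neg}
a_i=-1/(\kappa_-\varepsilon^\beta)<0 .
\end{equation}
Proposition \ref{prop:sum} replaces the sum by a single inner maximization with $q$ indices and preserves \eqref{neg}. Remark \ref{rem:transfer} then yields an instance \eqref{LQ}. Here $J$ consists of all indices other than KDB drivers, so $|J|=n$. The rows indexed by $J$ satisfy $B_J=I$ and $b_J=0$.

\emph{Step 3: nearby data.} For data close to those just constructed, $B_J$ is invertible and $\bar x:=-B_J^{-1}b_J$ lies in the interior of $X$. At $\bar x$, the inputs in $J$ vanish and all other inputs are close to $1$. As in Remark \ref{rem:transfer}, for $p_J$ in the traps and small $t$,
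\[
\psi^t_\cR(\bar x+\rho B_J^{-1}p_J)=a^\top\bar x+\rho\bigl(a^\top B_J^{-1}p_J+V_c^M(p)\bigr),
\]
where $p_j=3$ for $j\notin J$. The expression in parentheses depends continuously on the data, so the traps persist on an open neighborhood $\mathcal O$. This proves (b). The last assertion of the theorem follows from Lemma \ref{lem:tilt}, applied locally in $a$.

At $\bar x$, the exact solution has $y=0$, $u_J=0$ and $u_j>0$ for $j\notin J$. So MPCC-LICQ concerns $2q+n$ gradients in $\R^{2q+n}$. They are independent because $B_J$ is invertible. Finally, move $x$ from $\bar x$ so that the input of one concave index increases and the other inputs in $J$ stay zero. Then $y$ remains zero. By \eqref{neg}, after shrinking $\mathcal O$ if necessary, $\psi_p$ decreases at a linear rate. This proves (a).
\end{proof}

For three of the schemes, the limit in Theorem \ref{thm:open} cannot be made a strict maximizer as in Theorem \ref{thm:max}.

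\begin{proposition}
Let $\cR\in\{\mathrm{S,SU,KS}\}$, and let $B$ in \eqref{LQ} be square and invertible. If $-B^{-1}b$ is a strict local maximizer of $\psi_p$ on $\R^n$, then $\psi^t_\cR$ has no local minimizer on $\R^n$ for any $t>0$.
\end{proposition}
\begin{proof}
We may assume $B=I$ and $b=0$. Substituting $x=u-My$, write $F=\lambda^\top y+\mu^\top u$. Every complementary pair $(u,y)\ge0$ is the exact solution for some $x$, so all entries of $\lambda$ and $\mu$ are negative. Since $C\subset\R^2_+$, we get $\psi^t_\cR(0)=0$ and $\psi^t_\cR(x)<0$ for $x\ne0$. In particular, $0$ is not a local minimizer.

For $0<\gamma<1$ we have $h(\gamma s)\ge h(s)-(1-\gamma)|s|\ge\gamma h(s)$. Together with $\ell=|\cdot|$, this gives $\gamma C\subset C$. Hence $\psi^t_\cR(x/\gamma)\le\psi^t_\cR(x)/\gamma<\psi^t_\cR(x)$ for $x\ne0$. Letting $\gamma\uparrow1$ shows that $x$ is not a local minimizer.
\end{proof}

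The proposition fails for KDB already with $n=q=1$. For $M=B=1$, $b=0$ and $F=-x-2y$, we have $\psi_p(x)=-|x|$, while $\psi^t_{\mathrm{KDB}}(x)=-\bigl||x|-2t\bigr|$ has a strict local minimum at $0$.

We now show that the exponent in our constructions has the best possible order. The proof is in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\cR\in\{\mathrm{S,LF,KDB,KS}\}$, or let $\cR=\mathrm{SU}$ with $\theta$ semialgebraic. There is a constant $c_0$, depending only on the scheme, with the following property. For every instance \eqref{LQ} and every $t>0$, problem \eqref{Pt} has at most $2^{c_0nq}$ strict local solutions in the interior of $X$. If $n>q$, it has none.
\end{theorem}

For $d\ge\max\{k,2\}$, the number $N$ in Theorem \ref{thm:max} is at least $2^{kd/2}\ge2^{nq/40}$. So the order $nq$ is attained throughout this range.

\begin{corollary}\label{cor}
Let $\cR$ be as in Theorem \ref{thm:upper}.
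\begin{itemize}
\item[(a)] The largest number of interior strict local solutions of \eqref{Pt}, over all $t>0$ and all instances \eqref{LQ} with $q$ constraints, is $2^{\Theta(q^2)}$.
\item[(b)] For each small $t$, at most $2^{O(q)}$ of the local solutions in Theorem \ref{thm:max} are stationary points of \eqref{Pt} in the sense of \cite[Section 4]{BJNZ}.
\end{itemize}
\end{corollary}
\begin{proof}
(a) The upper bound follows from Theorem \ref{thm:upper}. For the lower bound, use Theorem \ref{thm:max} with $k=d=\lfloor q/10\rfloor$, and add uncoupled indices that do not enter $F$.

(b) For interior $x$, stationarity means that some inner maximizer $(y,u)$ makes $(x,y,u)$ a KKT point for maximizing $F$ subject to $u=My+Bx+b$ and the inequalities $\phi^t(u_i,y_i)\le0$ that describe $C^t_\cR$. Here $\phi^t$ is $C^1$, and it is a fixed semialgebraic function of $(t,u_i,y_i)$. Since $n\le q$, the KKT points with their multipliers form a semialgebraic set in dimension $O(q)$, defined by $O(q)$ polynomials of bounded degree. By (F3), this set has $2^{O(q)}$ components.

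Along a $C^1$ path in this set, the derivative of $F$ is a linear combination of the derivatives of the active inequality constraints. These vanish, because the constraints are nonpositive along the path. By (F2), $F$ is constant on each component. So $\psi^t_\cR$ takes at most $2^{O(q)}$ values at interior stationary points. The solutions in Theorem \ref{thm:max} have distinct values, which proves (b).
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:sum}}\label{app:sum}

Let $\xi$ be the input of the new driver, and let $w\in[y^-(\xi),y^+(\xi)]$ be its variable. We first choose $\xi^*$ and $\tau$ such that $y^-(\xi^*)<y^+(\xi^*)$ and
\begin{equation}\label{anchor}
\tfrac23y^+(\xi)-\tfrac13y^-(\xi)-\tau\xi\quad\text{has a strict local minimum at }\xi^*.
\end{equation}
\begin{itemize}
\item For S and SU, take $\xi^*=\frac12$ and $\tau=\frac23(y^+)'(\frac12)$. Near $\xi^*$, the function $y^-$ vanishes and $y^+$ is positive and strictly convex.
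\item For LF and KS, take $\xi^*=0$ and $\tau=-\frac16$. Here $y^-=y^+-1$, so the function in \eqref{anchor} is $\frac16h(\xi)+\frac13$.
\item For KDB, $\xi$ is fixed at $\xi^*=3$. We put $\tau=0$, and \eqref{anchor} is not needed.
\end{itemize}
Put
\[
r:=\tfrac12\bigl(y^+(\xi^*)-y^-(\xi^*)\bigr),\qquad \delta^*:=-\tfrac12\bigl(y^+(\xi^*)+y^-(\xi^*)\bigr),\qquad \gamma:=\alpha r^{\alpha-1}.
\]
Define $c^0$ and $c$ by $c^0+\gamma c=\frac32c^1$ and $c^0-\gamma c=3c^2$. Then $G=\frac23G_++\frac13G_-$, where $G_\pm(p):=a^\top p+V^M_{c^0\pm\gamma c}(p)$. For $A>0$, let
\begin{align*}
H_A(p,\xi,\delta):={}&\max_{\substack{y\in D_M(p)\\ y^-(\xi)\le w\le y^+(\xi)}}\Bigl\{(c^0)^\top y+A\bigl|\delta+w+c^\top y/A\bigr|^\alpha\Bigr\}\\
&+a^\top p-Ar^\alpha-A\gamma\bigl(\tfrac13(\delta-\delta^*)+\tau(\xi-\xi^*)\bigr).
\end{align*}
The maximum is a limit in Proposition \ref{prop:attach}, for the matrix $\operatorname{diag}(M,1)$ with one convex index attached. The rest of $H_A$ is affine. The attachment does not change the coefficient $a$ of $p$. It therefore suffices to show that $H_A$ has $N$ traps for some $A$.

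By convexity, $|s|^\alpha\ge r^\alpha+\gamma(\pm s-r)$ for all $s$. Taking $w=y^\pm(\xi)$ gives
\begin{equation}\label{lower}
H_A(p,\xi,\delta)\ge G_\pm(p)+A\gamma\,m_\pm(\xi,\delta),
\end{equation}
where
\begin{align*}
m_+&:=\tfrac23(\delta-\delta^*)+y^+(\xi)-y^+(\xi^*)-\tau(\xi-\xi^*),\\
m_-&:=-\tfrac43(\delta-\delta^*)-y^-(\xi)+y^-(\xi^*)-\tau(\xi-\xi^*).
\end{align*}
Let $U$ be a small closed ball around $(\xi^*,\delta^*)$; for KDB it is an interval in $\delta$. By \eqref{anchor}, the combination $\frac23m_++\frac13m_-$ is nonnegative on $U$, and positive when $\xi\ne\xi^*$. If $\xi=\xi^*$ and $\delta\ne\delta^*$, one of $m_+$ and $m_-$ is positive. Hence $\max\{m_+,m_-\}$ has a positive minimum on $\partial U$.

Let $T$ be a trap for $G$, and let $p^\circ$ minimize $G$ on $T$. By \eqref{lower},
\[
H_A\ge\min_{\partial T}G>G(p^\circ)\ \text{ on }\partial T\times U,\qquad\text{and}\qquad \min_{T\times\partial U}H_A\to\infty\ \text{ as }A\to\infty .
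\]
It remains to find points of $T\times U$ where $H_A$ tends to $G(p^\circ)$. Take $\xi=\xi^*$ and $\delta=\delta^*+\eta/A$, with $\eta$ fixed. By convexity, the maximum over $w$ is attained at an endpoint, where $\delta^*+w=\pm r$. Expanding $|\cdot|^\alpha$ at $\pm r$, uniformly on the compact set $D_M(p^\circ)$, gives
\[
\lim_{A\to\infty}H_A(p^\circ,\xi^*,\delta^*+\eta/A)=\max\bigl\{G_+(p^\circ)+\tfrac23\gamma\eta,\ \ G_-(p^\circ)-\tfrac43\gamma\eta\bigr\}.
\]
Choose $\eta$ so that the two entries agree. Their common value is their average with weights $\frac23$ and $\frac13$, which is $G(p^\circ)$. So $T\times U$ is a trap for $H_A$ when $A$ is large. A single $A$ works for all $N$ traps. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By \eqref{scale}, after rescaling $x$ and $b$, it suffices to consider $\Psi(x):=a^\top x+V(Bx+b)$ on $\R^n$, where $V:=V_c^M$. If $n>q$, then $\Psi$ is affine along the nontrivial kernel of $B$ and has no strict local minimizer. In general, Lemma \ref{lem:tilt} turns any finite family of strict local minimizers into an equally large family with distinct values, through a small change of $a$. So it suffices to bound, for arbitrary data, the number of values that $\Psi$ takes at local minimizers.

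For each scheme there is a finite set $Z\subset\partial C$ such that $\partial C\setminus Z$ is a one-dimensional $C^1$ submanifold of $\R^2$. One can take the points among $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$ and $(-1,1)$ that lie on $\partial C$. Let $\mathcal N\subset C\times\R^2$ consist of the pairs $(z,\omega)$ for which one of the following holds:
\begin{itemize}
\item $z\in\operatorname{int}C$ and $\omega=0$;
\item $z\in\partial C\setminus Z$ and $\omega$ is orthogonal to $\partial C$ at $z$;
\item $z\in Z$.
\end{itemize}
The set $\mathcal N$ is closed and semialgebraic, and it depends only on the scheme.

\emph{Step 1: a necessary condition.} Let $V$ be differentiable at $p$, with gradient $\lambda$. Let $y$ attain $V(p)$, and put $u=My+p$. The function $(u,y)\mapsto V(u-My)-c^\top y$ is nonnegative on $C^q$ and vanishes at this point. Its gradient there is $(\lambda,-M\lambda-c)$. Varying one pair $(u_i,y_i)$ at a time shows that
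\begin{equation}\label{normal}
\bigl((u_i,y_i),\ (\lambda_i,-(M\lambda+c)_i)\bigr)\in\mathcal N,\qquad i=1,\dots,q.
\end{equation}
By Lemma \ref{lem:select} and the closedness of $\mathcal N$, every limit $\lambda$ of gradients at points tending to an arbitrary $p$ also satisfies \eqref{normal}, with some $y$ attaining $V(p)$.

Let $\Sigma$ be the set of all tuples $\bigl(x,v,(y^j,\lambda^j,\pi_j)_{j=0}^n\bigr)$ such that each $(y^j,\lambda^j)$ satisfies \eqref{normal} with $u^j:=My^j+Bx+b$, and
\[
a^\top x+c^\top y^j=v\ \text{ for all }j,\qquad \pi\ge0,\qquad\sum_j\pi_j=1,\qquad a+B^\top\sum_j\pi_j\lambda^j=0 .
\]
By (F1) and Carath\'eodory's theorem in $\R^n$, every local minimizer $x$ of $\Psi$ extends to a point of $\Sigma$ with $v=\Psi(x)$.

\emph{Step 2: $v$ is constant on each component of $\Sigma$.} Take a continuous semialgebraic path in $\Sigma$. After removing finitely many parameters, we are left with open intervals on which the path is $C^1$ and each pair $(u^j_i,y^j_i)$ stays in $\operatorname{int}C$, in $\partial C\setminus Z$, or at a point of $Z$. On such an interval, \eqref{normal} gives
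\[
0=(\lambda^j)^\top\dot u^j-(M\lambda^j+c)^\top\dot y^j=(\lambda^j)^\top B\dot x-c^\top\dot y^j .
\]
Hence $\dot v=(a+B^\top\lambda^j)^\top\dot x$ for every $j$. Averaging with the weights $\pi_j$ yields $\dot v=0$. The claim follows from (F2).

\emph{Step 3: counting.} The set $\Sigma$ lies in a space of dimension $O(nq)$. It is defined by $O(nq)$ polynomials whose degrees are bounded in terms of the scheme alone. By (F3), it has $2^{O(nq)}$ components. So $\Psi$ takes at most $2^{O(nq)}$ values at local minimizers. \qed

\end{document}
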